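# Dual Variables on Random Edges: A Tight $\chi^{2/3}$ Bound for Linear Time-Invariant Edge-Memory Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how far tuning and additional dual memory can accelerate the fully stochastic proximal primal-dual (FSPPD) algorithm of Yau and Wai. The network is a regular graph with Laplacian gap $1/\chi$. One uniformly random edge is drawn per iteration, and a given edge carries a given coordinate with probability $r$. We consider all linear time-invariant rules that keep their auxiliary state on the edges, treat edges identically, and take local gradient steps of at most the inverse smoothness constant. The state may have any dimension. If degrees are bounded and each edge lies on a cycle of length at most four, every such rule either needs $\Omega(\chi^{2/3}/r)$ iterations on a scalar quadratic problem or blows up exponentially in mean square. The exponent is tight. For smooth strongly convex objectives and large $\chi$, a retuned FSPPD reaches any fixed relative accuracy, up to a noise floor, in $O(\chi^{2/3}/r)$ iterations, and a small dual leak maintains that accuracy forever. Moving the dual memory to the agents gives $O(\chi^{1/2}/r)$ on the hard instance.**

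## I. INTRODUCTION

Suppose that $n$ agents on a graph wish to solve

$$\min_{\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d}\ f(\mathbf x):=\sum_{i=1}^n f_i(\mathbf x_i)\quad\text{s.t.}\quad \mathbf x_1=\dots=\mathbf x_n, \tag{1}$$

while exchanging random coordinates over random edges. Building on [2], Yau and Wai [1] wrote the constraint as a stochastic linear equality and derived the single-loop FSPPD algorithm. It stores a dual variable on each edge and uses it only when that edge is sampled. They proved almost sure convergence for strongly convex objectives, without a rate. We ask how fast this design can be on a poorly connected network.

Let $1/\chi$ be the Laplacian gap, and count time in *sweeps*, during which each edge carries each coordinate once on average. Randomized gossip [3] takes order $\chi$ sweeps. With synchronous communication, momentum reduces this to $\sqrt\chi$ [4], which is optimal in the worst case [5]. The same order is attainable with random edge clocks and two registers per agent [6]. Other accelerated gossip schemes with memory at the agents appear in [7], [8]. On the primal-dual side, [9], [10] study asymptotic behavior under random networks or sampled constraints, and [11], [12] give finite-time upper bounds for successors of FSPPD.

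We know of neither an accelerated guarantee for FSPPD nor a lower bound that separates it from $\sqrt\chi$. The answer turns out to lie strictly between the two familiar exponents. For regular graphs with one random edge per iteration, we prove the following.

- **A lower bound for edge memory.** Suppose degrees are bounded and every edge lies on a cycle of length at most four. Every linear time-invariant edge-memory rule, as defined in Section III, needs $\Omega(\chi^{2/3})$ sweeps or blows up in mean square (Theorem IV.5). A similar bound holds for FSPPD with bounded nonincreasing step sizes, up to a logarithm that includes its overshoot (Theorem IV.6).
- **A matching upper bound.** For smooth strongly convex objectives with a fixed condition number and large $\chi$, FSPPD can be tuned to reach fixed relative accuracy, up to a noise floor, in $O(\chi^{2/3})$ sweeps (Theorem IV.7). The tuning rescales the objective and takes a larger consensus step than [1] permits.
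- **The cause of the gap.** Replacing one sampled term by its mean, as in [11], gives $O(\sqrt\chi)$ sweeps on the hard instance (Proposition IV.9).

The lower bound treats sampling error as a feedback loop whose gain must be small. This viewpoint comes from control over fading channels [13], [14]. Related arguments limit particular stochastic momentum methods [15], [16]. The new step is an estimate showing that no amount of memory lets an edge predict the firing of its neighbors. The upper bound uses a Lyapunov function with a cross term, in the spirit of hypocoercivity [17].

**Notations.** We write $\|\mathbf z\|_{\mathbf W}^2=\langle\mathbf z,\mathbf W\mathbf z\rangle$ and use $\dagger$ for the pseudoinverse. Kronecker products with $\mathbf I_d$ are suppressed. The constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

## II. PROBLEM STATEMENT

Let $\mathcal G$ be a simple connected $\Delta$-regular graph with $n\ge8$ vertices, $E=n\Delta/2$ edges and incidence matrix $\mathbf A\in\mathbb R^{E\times n}$. Put $\mathbf L=\mathbf A^\top\mathbf A$. Let $\Pi=\mathbf I-\mathbf A\mathbf L^\dagger\mathbf A^\top$ be the orthogonal projection onto the cycle space $\ker\mathbf A^\top$.

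Each iteration draws a uniform edge and, independently, a random coordinate set that contains each coordinate with probability $\omega\in(0,1]$. Draws are independent over time. The drawn edge *fires* in the selected coordinates, and the binary diagonal matrix $\widetilde{\mathbf I}_t$ records the firings. Define

$$\chi=1/\lambda_2(\mathbf L),\qquad r=\omega/E.$$

The rate matrix of [1] is then $\mathbb E\widetilde{\mathbf I}_t=r\mathbf I$, and a sweep lasts $1/r$ iterations. Note that $r\le1/8$, $rn\le1$ and $\|\mathbf L\|\le2\Delta$.

Our lower bounds use one instance with exact gradients. Choose $\phi$ with $\mathbf L\phi=\phi/\chi$ and $\|\phi\|^2=n$, and set

$$d=1,\qquad f_i(x)=\tfrac12(x-p_i)^2,\qquad \mathbf p=\mathbf 1+\phi,\qquad \mathbf x^0=\mathbf 0. \tag{2}$$

The solution is $\mathbf x^\star=\mathbf 1$. The error of a random point is $\mathrm{err}(\mathbf x)=\frac1n\mathbb E\|\mathbf x-\mathbf 1\|^2$, so $\mathrm{err}(\mathbf x^0)=1$. Copying (2) into every coordinate gives the same results for all $d$.

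We call $T$ *successful* if some deterministic convex combination of $\mathbf x^0,\dots,\mathbf x^T$ has error below $1/8$. This covers the last iterate and the weighted average used in [1].

## III. ALGORITHM DEVELOPMENT

Apply FSPPD to $\varsigma f$, where $\varsigma>0$ is a free scale, with step sizes $\eta_t>0$, consensus step $\gamma>0$ and $\lambda^0=\mathbf 0$. Let $\mathbf g^t$ be the stochastic gradient of $f$ at $\mathbf x^t$. With one active edge, the recursion [1, (19)] rearranges to

$$\begin{aligned}\mathbf x^{t+1}&=\mathbf x^t-\mathbf D_t\mathbf g^t-\mathbf A^\top\widetilde{\mathbf I}_t(\tilde\eta_t\lambda^t+\nu_t\mathbf A\mathbf x^t),\\ \lambda^{t+1}&=\lambda^t+\eta_t\widetilde{\mathbf I}_t\mathbf A\mathbf x^t,\end{aligned} \tag{3}$$

where $\tilde\eta_t=\eta_t/(1+2\gamma\eta_t)$ and $\nu_t=\gamma\tilde\eta_t<1/2$.

The matrix $\mathbf D_t$ is diagonal. Its entry is $0$ at an idle agent, $\varsigma\eta_tn/2$ in an unsent coordinate of an active agent, and $\varsigma\tilde\eta_tn/2$ in a fired coordinate. In the local-update variant of [1], these entries are $\varsigma\eta_t$, $\varsigma\eta_t$ and $\varsigma\tilde\eta_t$. Our results cover both variants.

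**Edge-Memory Rules.** We now allow each edge to run an arbitrary linear system in each coordinate. Edge $e$ stores a vector $\lambda_e^t$ of any finite dimension, initially zero. When it fires, it reads $y_e^t=(\mathbf A\mathbf x^t)_e$ and transfers an amount $u_e^t$ between its endpoints:

$$\begin{aligned}u_e^t&=\nu_ty_e^t+\mathbf c_t^\top\lambda_e^t,\\ \lambda_e^{t+1}&=\mathbf M_t\lambda_e^t+[\widetilde{\mathbf I}_t]_{ee}(\mathbf N_t\lambda_e^t+\mathbf b_ty_e^t),\\ \mathbf x^{t+1}&=\mathbf x^t-\mathbf D_t\mathbf g^t-\mathbf A^\top\widetilde{\mathbf I}_t\mathbf u^t.\end{aligned} \tag{4}$$

The diagonal of $\mathbf D_t$ takes values $a_t^{\rm idle},a_t^{\rm unsent},a_t^{\rm fire}\in[0,1/L]$ in the three situations above. Here $L$ is the smoothness constant, which equals one for (2). By regularity, $\mathbb E\mathbf D_t=a_t\mathbf I$ for a scalar $a_t$.

All coefficients are deterministic and common to all edges. They may depend on the graph, on $\omega$ and on the instance. The rule is *time-invariant* if they do not depend on $t$.

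FSPPD is the scalar case $(\mathbf M,\mathbf N,\mathbf b,\mathbf c)=(1,0,\eta_t,\tilde\eta_t)$. The class also contains dual momentum, higher-order dual filters, and the asynchronous version of second-order diffusion [4] in which an edge remembers its last transfer. With $\overline{\mathbf M}_t=\mathbf M_t+r\mathbf N_t$, the mean impulse response of a rule is

$$h_{t,s}=\mathbf c_t^\top\overline{\mathbf M}_{t-1}\cdots\overline{\mathbf M}_{s+1}\mathbf b_s,\qquad s<t.$$

**Accelerated Tuning.** For constant steps in (3), put $\beta=\eta\tilde\eta$ and $\alpha=a/r$. Any $\nu\in(0,1/2)$ and $\alpha,\beta>0$ can be realized: take $\eta=\sqrt{\beta/(1-2\nu)}$ and $\gamma=\nu/((1-2\nu)\eta)$, and then choose $\varsigma$. Given a strong convexity modulus $\mu$, $\kappa=L/\mu$ and an accuracy parameter $\delta$, we use

$$\theta=\frac18\Big(\frac{\delta}{\kappa\chi}\Big)^{1/3},\quad \rho=\theta^2,\quad \beta=\delta\theta,\quad \alpha=\frac{8\rho}{\mu},\quad \nu=\frac1{20}. \tag{5}$$

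We also allow a *leak* $\ell\ge0$, which replaces $\mathbf M=1$ by $\mathbf M=1-r\ell$. The case $\ell=0$ is FSPPD itself.

A heuristic explains the exponent. To move the slowest mode within $\Theta$ sweeps, the dual gain must satisfy $\beta\Theta^2\gtrsim\chi$. Random transfers roughen $\mathbf x$, and random readings of this roughness feed back into the transfers with gain $\beta^2\Theta$. Keeping that gain bounded forces $\Theta^3\gtrsim\chi^2$.

## IV. CONVERGENCE ANALYSIS

The first assumption is needed only for the lower bounds, and the second only for the upper bound.

**Assumption IV.1** (Short Cycles)**.** *Every edge of $\mathcal G$ lies on a cycle of length at most four.*

**Assumption IV.2** (Objective and Oracle)**.** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Given the past, $\mathbf g^t$ is independent of the network draw, has mean $\nabla f(\mathbf x^t)$, and has total variance at most $\sigma^2$.*

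The signed indicator of a cycle belongs to $\ker\mathbf A^\top$. Hence Assumption IV.1 gives $\Pi_{ee}\ge1/4$ for every edge.

**Mean Dynamics.** We first show that success requires large transfers.

**Lemma IV.3.** *Run a rule (4) on (2). There are scalars $m_t,q_t$ such that $\mathbb E\mathbf x^t=m_t\mathbf 1+q_t\phi$ and $\mathbb E\mathbf u^t=\bar u_t\mathbf A\phi$, where*

$$\bar u_t=\nu_tq_t+r\sum_{s<t}h_{t,s}q_s. \tag{6}$$

*If $T$ is successful, then $\sum_{t<T}a_t\ge1/2$. Moreover, there is $T_0\le T$ such that $q_t\in[-\frac12,\frac32]$ for all $t<T_0$, and*

$$\frac12<\frac r\chi\sum_{t<T_0}|\bar u_t|\prod_{t<v<T_0}(1-a_v). \tag{7}$$

*Proof.* Taking expectations in (4) gives the stated forms by induction, with $m_0=q_0=0$ and

$$m_{t+1}=m_t+a_t(1-m_t),\qquad q_{t+1}=q_t+a_t(1-q_t)-\frac r\chi\bar u_t.$$

Thus $m_t\in[0,1]$, and $\pi_t=m_t-q_t$ obeys $\pi_{t+1}=(1-a_t)\pi_t+r\bar u_t/\chi$.

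A point with mean $m\mathbf 1+q\phi$ has error at least $(1-m)^2+q^2\ge\frac12(1-m+q)^2$. Error below $1/8$ therefore requires both $m>1/2$ and $m-q>1/2$. The first requirement gives $\sum_{t<T}a_t\ge1/2$. The second gives a first time $T_0\le T$ with $|\pi_{T_0}|>1/2$. Before that time $q_t=m_t-\pi_t\in[-\frac12,\frac32]$, and unrolling the recursion for $\pi_t$ yields (7). □

**The Noise Loop.** Next we show that transfers reproduce themselves through sampling noise. Let $a=\sup_ta_t$, and fix an integer $\tau$ with

$$1\le\tau\le\Big\lceil\frac1{8\Delta(r+a)}\Big\rceil. \tag{8}$$

In particular $r\tau\le1/4$. A firing also changes the gradient step of the two endpoints, so we include that change in the transfer. Define

$$\varphi^t=\mathbf u^t+\tfrac12(a_t^{\rm fire}-a_t^{\rm idle})\mathbf A(\mathbf x^t-\mathbf p),\qquad \nu_t'=\nu_t+\tfrac12(a_t^{\rm fire}-a_t^{\rm idle}),$$

$$J_t=\mathbb E\|\varphi^t\|^2,\qquad S_t=r\sum_{s=t-\tau}^{t-1}J_s,\qquad \Sigma(t)=\sum_{s\le t}J_s,$$

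with $J_s=0$ for $s<0$. These definitions imply

$$\sum_{v\le t+\tau}S_v\ge r\tau\,\Sigma(t). \tag{9}$$

**Lemma IV.4.** *Under Assumption IV.1, every rule (4) run on (2) satisfies*

$$J_t\ge\frac r{32}\sum_{s<t}h_{t,s}^2S_s,\qquad J_t\ge\frac{(\nu_t')^2}4S_t,\qquad \mathrm{err}(\mathbf x^{t+1})\ge\frac{rJ_t}{8\Delta n}. \tag{10}$$

*Proof.* **1) An edge cannot predict its reading.** We claim that for every $h\in\mathbb R$ and all deterministic functions $\psi_e$,

$$\sum_e\mathbb EX_e^2\ge\frac{h^2}4S_t,\qquad\text{where }X_e=hy_e^t+\psi_e(\lambda_e^t). \tag{11}$$

Fix distinct edges $e=\{i,k\}$ and $e'=\{i,j\}$. Call an iteration *quiet* if no edge touching $i$ or $k$ fires. For $\max(0,t-\tau)\le s<t$, let $G_s$ be the event that iterations $s+1,\dots,t-1$ are quiet.

We modify only the draw at iteration $s$. Let $X'$ be the value of $X_e$ when that draw is replaced by a firing of $e'$. Let $X''$ be its value when the draw is replaced by an edge touching neither $i$ nor $k$. On $G_s$, the value $X''$ does not depend on which such draw is used.

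On $G_s$, the two runs have the same $\lambda_e^t$ and the same $x_k^t$. Their values of $x_i^t$ differ, up to sign, by $P_sY_{i,e'}^s$, where

$$P_s=\prod_{s<v<t}(1-[\mathbf D_v]_{ii}),\qquad Y^s_{i,e'}=\mathbf A_{e'i}u_{e'}^s+(a_s^{\rm fire}-a_s^{\rm idle})(x_i^s-p_i).$$

Consequently,

$$h^2P_s^2(Y_{i,e'}^s)^2\le2(X')^2+2(X'')^2\quad\text{on }G_s. \tag{12}$$

The pair $(P_s,G_s)$ is independent of $Y_{i,e'}^s$. Independence over time and (8) give

$$\mathbb E[P_s^2;G_s]\ge1-(2a+2\Delta r)(\tau-1)\ge\tfrac34.$$

On the right of (12), we have $r\mathbb E[(X')^2;G_s]=\mathbb E[X_e^2;\ e'\text{ fires at }s,\ G_s]$. These events are disjoint for different $s$, so the terms sum to at most $\mathbb EX_e^2$. Also $\mathbb E[(X'')^2;G_s]\le2\mathbb EX_e^2$, because a draw avoids $i$ and $k$ with probability at least $1-4/n\ge1/2$.

Multiply (12) by $r$, integrate over $G_s$ and sum over $s$. This gives

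$$h^2r\sum_s\mathbb E(Y_{i,e'}^s)^2\le\tfrac43(2+4r\tau)\mathbb EX_e^2\le4\mathbb EX_e^2. \tag{13}$$

Now $\varphi_{e'}^s=\frac12(\mathbf A_{e'i}Y_{i,e'}^s+\mathbf A_{e'j}Y_{j,e'}^s)$, so $(\varphi_{e'}^s)^2\le\frac12(Y_{i,e'}^s)^2+\frac12(Y_{j,e'}^s)^2$. At each vertex, order the incident edges cyclically and pair each $e'$ with its successor $e$. Each edge serves as $e$ exactly twice. Summing (13) over these pairs proves (11).

**2) Readings enter the cycle space.** Unrolling the memory recursion around its mean gives

$$\mathbf u^t=\nu_t\mathbf y^t+r\sum_{s<t}h_{t,s}\mathbf y^s+\sum_{s<t}(\widetilde{\mathbf I}_s-r\mathbf I)\mathbf X^{t,s},$$

where $X_e^{t,s}=h_{t,s}y_e^s+\mathbf c_t^\top\overline{\mathbf M}_{t-1}\cdots\overline{\mathbf M}_{s+1}\mathbf N_s\lambda_e^s$.

Since $\Pi\mathbf A=\mathbf 0$, the vector $\Pi\varphi^t=\Pi\mathbf u^t$ is the projection of the last sum. The terms of that sum are martingale differences. At most one edge fires per iteration, so for fixed $\mathbf X$,

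$$\mathbb E\|\Pi(\widetilde{\mathbf I}_s-r\mathbf I)\mathbf X\|^2=r\sum_e\Pi_{ee}X_e^2-r^2\|\Pi\mathbf X\|^2\ge\frac r8\|\mathbf X\|^2.$$

Therefore

$$J_t\ge\frac r8\sum_{s<t}\mathbb E\|\mathbf X^{t,s}\|^2. \tag{14}$$

**3) Conclusion.** Applying (11) at time $s$ to $\mathbf X^{t,s}$ gives the first inequality in (10). Applying it to $\varphi^t$, with $h=\nu_t'$, gives the second. Applying it to $\mathbf y^{t+1}$ gives $rJ_t/4\le\mathbb E\|\mathbf A\mathbf x^{t+1}\|^2\le2\Delta n\,\mathrm{err}(\mathbf x^{t+1})$, which is the third. □

**Lower Bounds.** The two lemmas pull in opposite directions, which yields our main result.

**Theorem IV.5.** *Let Assumption IV.1 hold, and run any time-invariant rule (4) on (2). Suppose that $T$ is successful and*

$$\Theta:=\max\{1,rT\}\le\frac{\chi^{2/3}}{36\Delta^{1/3}}.$$

*Then for every integer $k\ge0$ there is $t\in((2k+1)T,(2k+4)T]$ with*

$$\mathrm{err}(\mathbf x^t)\ge\frac{2^k}{64\Delta T}.$$

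*In particular, the error is back to at least its initial value at some time between $T$ and $O(T\log(\Delta T))$, and it is unbounded.*

*Proof.* Write $h_l=h_{s+l,s}$, and take $\tau=\min\{T,\lceil1/(8\Delta(r+a))\rceil\}$. Define the loop gain

$$\Gamma=r\tau\Big(\frac{(\nu')^2}8+\frac r{64}\sum_{l=1}^Th_l^2\Big).$$

**1) Success forces $\Gamma\ge2$.** Suppose $\Gamma<2$. Then $|\nu|\le|\nu'|+\frac12\le5/\sqrt{r\tau}$. By Cauchy–Schwarz, $r\sum_{l\le T}|h_l|\le12\sqrt{\Theta/(r\tau)}$. Thus (6) gives $|\bar u_t|\le\frac{51}2\sqrt{\Theta/(r\tau)}$ for $t<T_0$.

The products in (7) sum to at most $H=\min\{T,1/a\}$, and

$$\frac{rH^2}\tau\le rH^2\Big(\frac1T+8\Delta r+8\Delta a\Big)\le17\Delta\Theta^2.$$

Hence the right side of (7) is at most $\frac{51}2\sqrt{17\Delta}\,\Theta^{3/2}/\chi\le106/216<1/2$. This is a contradiction.

**2) The energy doubles.** Average the first two inequalities of (10), keep the lags $l\le T$, and sum over times up to $t+2T$. Since $\tau\le T$, inequality (9) gives

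$$\Sigma(t+2T)\ge\Gamma\,\Sigma(t)\ge2\Sigma(t).$$

**3) The initial energy is large.** For $t<T_0$ we have $\mathbb E\varphi^t=\bar u_t'\mathbf A\phi$ with $|\bar u_t'-\bar u_t|\le\frac12|q_t-1|\le1$. By (7) and $rT\le\chi/4$,

$$\sum_{t<T_0}|\bar u_t'|\ge\frac\chi{2r}-T\ge\frac\chi{4r}.$$

Since $\|\mathbf A\phi\|^2=n/\chi$, Jensen's inequality and Cauchy–Schwarz give $\Sigma(T)\ge n\chi/(16r^2T)\ge n/(4r)$.

By step 2, the $2T$ numbers $J_s$ with $(2k+1)T<s\le(2k+3)T$ sum to at least $2^kn/(4r)$. Apply the last inequality of (10) to the largest of them. □

The convergence theorem of [1] uses diminishing steps. The next result covers such schedules, for every $\gamma$.

**Theorem IV.6.** *Let Assumption IV.1 hold with $\chi\ge1$. Run FSPPD on (2) with nonincreasing steps satisfying $\eta_0\le1$ and $\varsigma\eta_0\le2\omega/n$. If $T$ is successful and $K=\max_{t\le T}\mathrm{err}(\mathbf x^t)$, then*

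$$T\ge\frac{c\,\chi^{2/3}}{r\log^{1/3}(K\chi/r)},$$

*where $c>0$ depends only on $\Delta$.*

For $\omega=1$ and the default variant, the condition on $\varsigma$ says that an active agent's nominal gradient step $\varsigma\eta_0n/2$ is at most $1/L$.

*Proof.* In this proof constants may depend on $\Delta$. We may assume $rT\le\chi$. Put $\Lambda=\log(K\chi/r)\ge1$.

The sequence $a_t$ is nonincreasing and at most $\Delta r$. So $\tau=\lceil1/(16\Delta^2r)\rceil$ satisfies (8), and Lemma IV.3 gives $a_0\ge1/(2T)$. The sequence $\beta_t=\eta_t\tilde\eta_t\le1$ is also nonincreasing, and

$$\beta_t\le h_{t,s}=\tilde\eta_t\eta_s\le\beta_s.$$

We claim that $rv\beta_v^2\le C\Lambda$ for all $v<T$. It suffices to treat $rv\beta_v^2\ge1$, in which case $v\ge8$. For $t\le v$, (9) and (10) give

$$J_t\ge\frac{r\beta_v^2}{512\Delta^2}\,\Sigma(t-1-\tau).$$

Up to time $v$, the function $\Sigma$ therefore doubles within every $\tau+\lceil512\Delta^2/(r\beta_v^2)\rceil\le C/(r\beta_v^2)$ iterations.

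We now bound the number of doublings. For FSPPD, $\mathbf X^{2,1}=h_{2,1}\mathbf y^1$ and $\mathbb E\mathbf y^1=a_0\mathbf A\phi$. Thus (14) and (10) give

$$\Sigma(2)\ge\frac{r\beta_v^2n}{32T^2\chi}\ge\frac n{32T^3\chi},\qquad \Sigma(v)\le\frac{8\Delta nKT}r.$$

At most $C\Lambda$ doublings fit between these bounds, which proves the claim.

The claim implies $r\sum_{s<T}\beta_s\le r+C\sqrt{\Lambda rT}$. Since $\nu_t<1/2$, (6) and (7) give $\chi\le CrT(1+\sqrt{\Lambda rT})$. Solving for $T$ finishes the proof. □

**Attaining the Bound.** Let $\zeta=\|\nabla f(\mathbf x^\star)\|$ and $\mathcal D=\|\mathbf x^0-\mathbf x^\star\|^2+\zeta^2/(\mu L)$.

**Theorem IV.7.** *Let Assumption IV.2 hold, $0<\delta\le10^{-4}$ and $\chi\ge(\kappa/\delta)^2$. With the tuning (5), FSPPD satisfies*

$$\mathbb E\|\mathbf x^t-\mathbf x^\star\|^2\le12e^{-r\rho t/3}\mathcal D+C\Big(\delta\mathcal D+\frac{\rho(\zeta^2+\sigma^2)}{\mu^2}\Big) \tag{15}$$

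*for $t\le1/(r\delta\rho)$. With the leak $\ell=40\delta\rho$, the bound holds for all $t$.*

The first term is $O(\delta\mathcal D)$ after $O\big(r^{-1}(\kappa\chi/\delta)^{2/3}\log(1/\delta)\big)$ iterations, which is within the stated horizon.

*Proof.* Let $\ell\in\{0,40\delta\rho\}$. The hypotheses give

$$\theta\le\frac\delta{8\kappa},\qquad \alpha L\le\beta,\qquad \frac{\rho^2\chi}\beta=\frac1{512\kappa},\qquad \theta=\frac{\delta\rho}\beta.$$

**1) Error dynamics.** Put $\mathbf w=\tilde\eta\lambda$ and $\mathbf w^\star=-\alpha\mathbf A\mathbf L^\dagger\nabla f(\mathbf x^\star)$. Then $\mathbf A^\top\mathbf w^\star=-\alpha\nabla f(\mathbf x^\star)$ and $\|\mathbf w^\star\|^2/\beta\le\alpha^2\chi\zeta^2/\beta\le\zeta^2/(\mu L)$. Write

$$\mathbf z=\mathbf x-\mathbf x^\star,\quad \mathbf v=\mathbf w-\mathbf w^\star,\quad \hat{\mathbf v}=(\mathbf I-\Pi)\mathbf v,\quad \mathbf G=\nabla f(\mathbf x)-\nabla f(\mathbf x^\star).$$

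We have $\langle\mathbf z,\mathbf G\rangle\ge\max\{\mu\|\mathbf z\|^2,\|\mathbf G\|^2/L\}$. Given the past, the increments $\mathrm d\mathbf z,\mathrm d\mathbf v$ over one iteration have means

$$\mathbb E_t\mathrm d\mathbf z=-r(\alpha\mathbf G+\mathbf A^\top\mathbf v+\nu\mathbf L\mathbf z),\qquad \mathbb E_t\mathrm d\mathbf v=r(\beta\mathbf A\mathbf z-\ell\mathbf w).$$

Since $a\ge\varsigma\tilde\eta\ge\varsigma\eta/2$, the entries of $\mathbf D_t$ are at most $an$. Hence $\mathbb E\mathbf D_t^2\preceq a^2n\mathbf I\preceq r\alpha^2\mathbf I$, and

$$\mathbb E_t\|\mathbf D_t\mathbf g^t\|^2\le2r\alpha^2(\|\mathbf G\|^2+\zeta^2+\sigma^2). \tag{16}$$

**2) A Lyapunov function.** Random transfers mostly excite high graph frequencies, so we give those frequencies little weight. With $\epsilon=\nu\rho/\beta\le1/160$, define the commuting matrices

$$\mathbf F=\theta(\theta\mathbf I+\mathbf L)^{-1},\quad \mathbf W=\theta\mathbf I+(1-\theta-\epsilon)\mathbf F,\quad \mathbf B=\nu^{-1}(\mathbf I-\mathbf W)\mathbf L^\dagger.$$

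They satisfy $\theta\mathbf I\preceq\mathbf W\preceq\mathbf I$, $\mathbf F\preceq2\mathbf W$, $\mathbf F\mathbf L=\theta(\mathbf I-\mathbf F)$, and

$$\epsilon\mathbf I\preceq\mathbf I-\mathbf W\preceq\epsilon\mathbf I+(\mathbf I-\mathbf F)\preceq\epsilon\mathbf I+2\mathbf W\mathbf L/\theta. \tag{17}$$

Consider an eigenvalue $l\ge1/\chi$ of $\mathbf L$, with corresponding eigenvalues $F,W,B$. By (17),

$$B\le\frac\rho{\beta l}+\frac1{\nu(\theta+l)}.$$

It follows that $2\alpha L\|\mathbf B\|\le2(1/64+20\delta)\le1$. Using $1/l=F(1/l+1/\theta)\le2W(\chi+1/\theta)$ and $1/(\theta+l)\le2W/\theta$, we also obtain

$$\beta B^2l\le W\Big(\frac1{128}+\frac{4\theta^2}\delta+1600\delta\Big)\le\frac W4.$$

Thus $\|\mathbf A\mathbf B\mathbf z\|^2\le\|\mathbf z\|_{\mathbf W}^2/(4\beta)$. Define

$$U(\mathbf z,\mathbf v)=\|\mathbf z\|_{\mathbf W}^2+2\langle\mathbf A\mathbf B\mathbf z,\mathbf v\rangle+\frac{\|\mathbf v\|^2}\beta,\qquad Q=U(\mathbf z,\hat{\mathbf v})=U-\frac{\|\Pi\mathbf v\|^2}\beta.$$

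Then $U$ lies between $\frac12$ and $\frac32$ times $\|\mathbf z\|_{\mathbf W}^2+\|\mathbf v\|^2/\beta$. The same holds for $Q$ with $\hat{\mathbf v}$ in place of $\mathbf v$.

**3) First-order terms.** Expand $\mathbb E_t\mathrm dU/r$, and set aside the leak for now. The terms coupling $\mathbf z$ and $\mathbf v$ cancel because $(\mathbf I-\mathbf W-\nu\mathbf L\mathbf B)\mathbf A^\top=\mathbf 0$. The part linear in the increments is therefore

$$-2\alpha\langle\mathbf W\mathbf z+\mathbf B\mathbf A^\top\mathbf v,\mathbf G\rangle-2\nu\|\mathbf z\|_{\mathbf W\mathbf L}^2+2\beta\|\mathbf z\|_{\mathbf B\mathbf L}^2-2\|\mathbf A^\top\mathbf v\|_{\mathbf B}^2.$$

By Young's inequality, the gradient term is at most

$$-\alpha\langle\mathbf z,\mathbf G\rangle+2\alpha L\|(\mathbf I-\mathbf W)\mathbf z\|^2+2\alpha L\|\mathbf B\mathbf A^\top\mathbf v\|^2.$$

Now use $\alpha L\le\beta$, $2\alpha L\|\mathbf B\|\le1$ and $\mathbf A\mathbf B\mathbf A^\top\succeq(\rho/\beta)(\mathbf I-\Pi)$. The linear part is at most

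$$-\alpha\langle\mathbf z,\mathbf G\rangle-2\nu\|\mathbf z\|_{\mathbf W\mathbf L}^2+\frac{3\beta}\nu\|\mathbf z\|_{\mathbf I-\mathbf W}^2-\frac\rho\beta\|\hat{\mathbf v}\|^2. \tag{18}$$

By (17) and $6\delta\le\nu^2$, we have $\frac{3\beta}\nu(\mathbf I-\mathbf W)\preceq3\rho\mathbf I+\nu\mathbf W\mathbf L$. Since $\alpha\mu=8\rho$, expression (18) is at most

$$-\frac\alpha2\langle\mathbf z,\mathbf G\rangle-\nu\theta\|\mathbf A\mathbf z\|^2-\rho\Big(\|\mathbf z\|^2+\frac{\|\hat{\mathbf v}\|^2}\beta\Big). \tag{19}$$

The leak contributes

$$-2\ell\Big\langle\mathbf A\mathbf B\mathbf z+\frac{\mathbf v}\beta,\mathbf w\Big\rangle\le\ell\Big(\frac{\|\mathbf z\|^2}2-\frac{\|\mathbf w\|^2}{2\beta}+\frac{\|\mathbf w^\star\|^2}\beta\Big).$$

**4) Second-order terms.** Let $\mathbf u=\mathbf w+\nu\mathbf A\mathbf z$. Only one edge is drawn, so $\|\mathbf A^\top\widetilde{\mathbf I}_t\mathbf u\|^2=2\|\widetilde{\mathbf I}_t\mathbf u\|^2$. Together with $\|\mathbf A\mathbf F\mathbf A^\top\|\le\theta$, this gives

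$$\mathbb E_t\|\mathbf A^\top\widetilde{\mathbf I}_t\mathbf u\|_{\mathbf W}^2\le3r\theta\|\mathbf u\|^2.$$

Also $\mathbb E_t\|\mathrm d\mathbf v\|^2\le2r\beta^2\|\mathbf A\mathbf z\|^2+2r^2\ell^2\|\mathbf w\|^2$. Using (16) and $3\ell^2/\beta\le\theta$, we get

$$\frac{\mathbb E_tU(\mathrm d\mathbf z,\mathrm d\mathbf v)}r\le6\alpha^2(\|\mathbf G\|^2+\zeta^2+\sigma^2)+19\theta\|\mathbf w\|^2+(18\nu^2+3\delta)\theta\|\mathbf A\mathbf z\|^2.$$

The terms in $\mathbf G$ and $\mathbf A\mathbf z$ are absorbed by (19), since $\alpha L\le1/12$ and $18\nu^2+3\delta\le\nu$. Put $\mathcal R=\mathcal D+\rho(\zeta^2+\sigma^2)/(\delta\mu^2)$. Collecting terms,

$$\frac{\mathbb E_t\mathrm dU}r\le-\frac\rho2\Big(\|\mathbf z\|^2+\frac{\|\hat{\mathbf v}\|^2}\beta\Big)+\Big(19\delta\rho-\frac\ell2\Big)\frac{\|\mathbf w\|^2}\beta+C\delta\rho\mathcal R. \tag{20}$$

The function $Q$ obeys (20) with $2\ell\|\Pi\mathbf w\|^2/\beta$ added on the right. Indeed, this is the only change in the linear part, and the quadratic part does not increase because $Q\le U$.

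**5) Solving the recursions.** Initially $Q_0\le U_0\le\frac32\mathcal D$. At all times,

$$\|\mathbf w\|^2/\beta\le4U+2\mathcal D,\qquad \|\mathbf z\|^2+\|\mathbf w\|^2/\beta\ge U/3-\mathcal D.$$

If $\ell=0$, then (20) gives $\mathbb E_t\mathrm dU\le Cr\delta\rho(U+\mathcal R)$. If $\ell=40\delta\rho$, it gives $\mathbb E_t\mathrm dU\le r\delta\rho(-U/3+C\mathcal R)$. In both cases $\mathbb EU_t\le C\mathcal R$ on the stated range of $t$. Hence $\mathbb E\|\mathbf v^t\|^2+\mathbb E\|\mathbf w^t\|^2\le C\beta\mathcal R$ on that range.

The inequality for $Q$ now reads $\mathbb EQ_{t+1}\le(1-r\rho/3)\mathbb EQ_t+Cr\delta\rho\mathcal R$. Therefore

$$\mathbb EQ_t\le\tfrac32(1-r\rho/3)^t\mathcal D+C\delta\mathcal R. \tag{21}$$

**6) Recovering the high frequencies.** Expanding the unweighted norm and using (16),

$$\begin{aligned}\frac{\mathbb E_t\mathrm d\|\mathbf z\|^2}r&\le-2\langle\mathbf A\mathbf z,\mathbf v\rangle-(2\nu-8\nu^2)\|\mathbf A\mathbf z\|^2+8\|\mathbf w\|^2+4\alpha^2(\zeta^2+\sigma^2)\\&\le-\nu\|\mathbf A\mathbf z\|^2+40\|\mathbf v\|^2+8\|\mathbf w\|^2+4\alpha^2(\zeta^2+\sigma^2).\end{aligned}$$

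Since $\mathbf L\succeq\theta(\mathbf I-\mathbf F)$, we have $\|\mathbf A\mathbf z\|^2\ge\theta(\|\mathbf z\|^2-4Q)$. With $\beta=\delta\theta$, it follows that

$$\mathbb E\|\mathbf z^{t+1}\|^2\le(1-r\nu\theta)\mathbb E\|\mathbf z^t\|^2+r\nu\theta(4\mathbb EQ_t+C\delta\mathcal R).$$

Because $\rho/3\le\nu\theta/2$, induction with (21) gives $\mathbb E\|\mathbf z^t\|^2\le12(1-r\rho/3)^t\mathcal D+C\delta\mathcal R$. This is (15). □

**Corollary IV.8.** *Fix $\Delta$, let Assumption IV.1 hold, and let $\chi$ be sufficiently large. Among time-invariant rules (4) with $\sup_t\mathrm{err}(\mathbf x^t)<\infty$ on (2), the smallest successful time is $\Theta(\chi^{2/3}/r)$. One scalar of memory per edge attains this order.*

*Proof.* Theorem IV.5 gives the lower bound. For (2) we have $\kappa=1$, $\sigma=0$, $\zeta^2=n$ and $\mathcal D=2n$. Apply Theorem IV.7 with the leak and a small absolute $\delta$, noting that $\rho\le\delta$. This rule belongs to (4) because $\mathbf D_t\preceq\alpha\mathbf I\preceq\mathbf I$. □

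**Memory at the Agents.** Finally, replace $\mathbf A^\top\widetilde{\mathbf I}_t\mathbf w$ by its mean and take a local step in every iteration:

$$\begin{aligned}\mathbf x^{t+1}&=\mathbf x^t-r\alpha\nabla f(\mathbf x^t)-r\mathbf A^\top\mathbf w^t-\nu\mathbf A^\top\widetilde{\mathbf I}_t\mathbf A\mathbf x^t,\\ \mathbf w^{t+1}&=\mathbf w^t+\beta\widetilde{\mathbf I}_t\mathbf A\mathbf x^t,\qquad\mathbf w^0=\mathbf 0.\end{aligned} \tag{22}$$

This is the FSPDA-SA recursion of [11] with exact gradients. Agent $i$ stores only $x_i$ and $(\mathbf A^\top\mathbf w)_i$. The term $r\mathbf A^\top\mathbf w^t$ is its only departure from the class (4).

**Proposition IV.9.** *Take $\nu=1/20$, $\beta=10^{-6}$, $\rho=\sqrt{\beta/(512\chi)}$ and $\alpha=8\rho$. If $\chi$ is large enough that $\alpha\le\beta$, then (22) run on (2) satisfies $\mathrm{err}(\mathbf x^t)\le9e^{-r\rho t/3}$ for all $t$.*

*Proof.* Use the preceding proof with $\ell=0$, $\epsilon=\nu\rho/\beta$, $\mathbf W=(1-\epsilon)\mathbf I$ and $\mathbf B=(\rho/\beta)\mathbf L^\dagger$. Here $\beta\mathbf B^2\mathbf L\preceq\mathbf I/512$ and $2\alpha\|\mathbf B\|=1/32$. The mean increments are unchanged, so the norm comparison for $Q$ and the bound (18) remain valid.

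Now $\mathrm d\mathbf z=-r\alpha\mathbf G-r\mathbf A^\top\hat{\mathbf v}-\nu\mathbf A^\top\widetilde{\mathbf I}_t\mathbf A\mathbf z$. Hence

$$\frac{\mathbb E_tQ(\mathrm d\mathbf z,\mathrm d\mathbf v)}r\le\frac92r\alpha^2\|\mathbf G\|^2+9r\Delta\|\hat{\mathbf v}\|^2+\Big(9\nu^2+\frac32\beta\Big)\|\mathbf A\mathbf z\|^2.$$

The standard bound $\chi\le n^2$ gives $9r\Delta\le18/n\le\rho/(2\beta)$. Adding (18), we obtain

$$\mathbb E_t\mathrm dQ\le-\frac{r\rho}2\Big(\|\mathbf z\|^2+\frac{\|\hat{\mathbf v}\|^2}\beta\Big)\le-\frac{r\rho}3Q.$$

The claim follows from $Q_0\le3n$ and $\|\mathbf z\|^2\le3Q$. □

## V. EXAMPLES

The circular ladder $C_{n/2}\times K_2$ has $\Delta=3$ and $\chi=\Theta(n^2)$. The square torus has $\Delta=4$ and $\chi=\Theta(n)$. Both satisfy Assumption IV.1. The table gives the number of iterations needed to bring the error on (2) below $1/8$.

| Method | Circular ladder | Square torus |
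|---|---|---|
| Best time-invariant rule (4) with bounded error | $\Theta(n^{7/3}/\omega)$ | $\Theta(n^{5/3}/\omega)$ |
| FSPPD with the tuning (5) | $O(n^{7/3}/\omega)$ | $O(n^{5/3}/\omega)$ |
| Dual memory at the agents, (22) | $O(n^2/\omega)$ | $O(n^{3/2}/\omega)$ |

For comparison, plain randomized gossip has relaxation times of order $n^3/\omega$ and $n^2/\omega$ on these graphs.

**Conclusions.** On regular graphs of bounded degree with short cycles, FSPPD can be accelerated to $\chi^{2/3}$ sweeps at fixed accuracy. No time-invariant rule (4) with bounded mean-square error improves this exponent, whatever the dimension of its memory. The lower bounds are mean-square statements. They do not cover trees, edge-dependent coefficients, nonlinear rules, or time-varying schedules beyond those of Theorem IV.6.
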